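# Frequent Directions without Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned optimizers built on frequent directions (FD) spend much of their time in the singular value decomposition (SVD). Yang, Wan, Wang and Zhang (2026) therefore analyze exact FD but run a variant in which one warm-started QR step replaces the SVD. We ask whether the SVD can be removed with the guarantees intact. We first show that no fixed number $q$ of such steps is enough. The resulting sketch misplaces a ninth of the total variance on a stream of $4q+2$ vectors in a plane, and their method FTSL can then suffer $\Omega(T^{3/2})$ regret. We then show that FD needs no spectral computation. Our deterministic sketch applies fewer than $2\tau$ plane rotations per vector, uses the memory of fast FD, and satisfies the error bound of FD with sketching size $\tau$, with the same constants. We also prove that arithmetic and square roots can attain this bound if and only if the sketch may keep at least one more column than FD does. Finally, we obtain eigenvalue-free optimizers for vector-valued and matrix-valued decisions that retain the regret bounds of their SVD-based counterparts.

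## 1 Introduction

Full-matrix adaptive methods such as ADA-FULL (Duchi et al., 2011) precondition each update with $G_t=\sum_{i\le t}g_ig_i^\top$, which is too large to store when the dimensionality $d$ is high. Frequent directions (Liberty, 2013; Ghashami et al., 2016a) replaces $G_t$ by a matrix of rank less than $\tau$ whose error is controlled on every stream. Yang et al. (2026) combine FD with primal-dual updates to obtain FTSL and FTFSL for vector-valued decisions and S-ASGO for matrix-valued ones.

The remaining bottleneck is the SVD inside FD. Yang et al. (2026, Section 7.2) note that Newton–Schulz iterations cannot remove it, because their algorithm uses eigenvalues and eigenvectors in each round. For neural networks they instead refresh the previous basis by one QR step, following Gong et al. (2026), and re-estimate the eigenvalues in that basis. Their theorems do not cover this variant. This leads to our question: *can a fixed amount of QR-type work per round deliver the guarantee of FD, or does that guarantee require solving an eigenvalue problem?*

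We first show that the warm-started scheme, which we call QR-FD, does not deliver it. On streams of length $T$ its error can be a constant fraction of the total variance, even with nearly $T/4$ QR steps per round and on data that exact FD stores without loss. It also breaks the monotonicity of the preconditioner, which an adversary can turn into $\Omega(T^{3/2})$ regret.

Our main result is that the guarantee can nevertheless be met exactly without eigenvalues. FD calls the SVD in order to make all of its columns orthogonal before shrinking them. Our method, **G**ivens **F**requent **D**irections (GFD), keeps twice as many columns and makes only half of them orthogonal. Producing a new orthogonal column is then a linear problem, which one sweep of plane rotations solves. GFD is deterministic and has no convergence test or tolerance. To our knowledge, it is the first sketch with the FD guarantee that does not compute, even approximately, any singular value or singular vector. We also determine the smallest rank at which arithmetic and square roots can reach the guarantee. Table 1 lists these results.

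Finally, we remove the eigenvalue problem from the preconditioned update as well. This gives G-FTSL and, through a block version of GFD, G-ASGO. Table 2 compares them with the methods of Yang et al. (2026).

**Table 1.** Sketching methods. The FD guarantee is (2) below, and $\omega\in(2,3]$ is the exponent of the matrix multiplication algorithm in use.

| Sketch | Rank kept | Time per vector | SVD | FD guarantee |
|---|---|---|---|---|
| FD (Liberty, 2013) | $\tau-1$ | $O(\tau^2d)$ | yes | yes |
| Fast FD (Ghashami et al., 2016a) | $<2\tau$ | $O(\tau d)$ amortized | yes | yes |
| QR-FD with $q$ steps | $\tau-1$ | $O(q\tau^2d)$ | no | **no** (Theorem 1) |
| **GFD** (Theorem 3) | $2\tau-2$ | $O(\tau d)$ | no | yes |
| **Theorem 4** | $\tau$ | $O(\tau^2d+\tau^3\log\tau)$ | no | yes |
| **Block GFD** (Theorem 6) | $<4\tau$ | $O(\tau^{\omega-2}d)$ amortized | no | yes |

**Table 2.** Primal-dual optimizers, with the norms of the gradients and the comparator treated as constants.

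| Algorithm | Regret | Time per round | SVD |
|---|---|---|---|
| FTFSL | $O(\operatorname{tr}G_T^{1/2}+\sqrt{\rho_{1:T}})$ | $O(\tau d+\tau^3)$ amortized | yes |
| FTSL with QR-FD | $\Omega(T^{3/2})$ (Theorem 2) | $O(q\tau^2d)$ | no |
| **G-FTSL** | $O(\operatorname{tr}G_T^{1/2}+\sqrt{\rho_{1:T}}+1)$ | $O(\tau d+\tau^2\log T)$ | no |
| S-ASGO (P) | $O(\operatorname{tr}L_T^{1/2}+\sqrt{\rho^L_{1:T}})$ | $O(\tau^2mn)$ | yes |
| **G-ASGO** | $O(\operatorname{tr}L_T^{1/2}+\sqrt{\rho^L_{1:T}}+1)$ | $O(\tau^{\omega-2}mn+\tau^\omega\log(mT))$ | no |

**Organization.** Sections 2 and 3 cover earlier work and background. Sections 4 and 5 state our results for vectors and matrices. Section 6 contains the proofs, and Section 7 lists open questions.

## 2 Related Work

We review optimizers based on FD and earlier ways of avoiding the SVD.

### 2.1 Adaptive Methods Based on Frequent Directions

Luo et al. (2016) use FD in the online Newton step. They also use Oja's rule as a cheaper sketch, but prove a regret bound only for FD. Wan and Zhang (2018) apply FD to ADA-FULL. Adding the discarded mass back as a multiple of the identity goes back to Luo et al. (2019) and Chen et al. (2020), and Feinberg et al. (2023) bring it to adaptive subgradient methods. Yang et al. (2026) give primal-dual versions and extend them to the one-sided preconditioner of An et al. (2025) and Xie et al. (2025). All of these FD-based guarantees assume an SVD.

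### 2.2 Sketching and Subspace Tracking without the SVD

FD is a matrix analogue of the frequent-items algorithm of Misra and Gries (1982). Fast FD calls the SVD once in about $\tau$ rounds, and this cost can be spread evenly over the rounds (Ghashami et al., 2016a). Several variants delegate part of the work to randomized low-rank approximation or power iterations (Ghashami et al., 2016b; Huang, 2019; Yin et al., 2026). They still estimate leading singular subspaces, and their bounds are probabilistic. Desai et al. (2016) show that incremental SVD without shrinkage fails on adversarial streams. The failure we find has a different cause, since it occurs when nothing is truncated.

In signal processing, Stewart (1992) and Moonen et al. (1992) track subspaces with a few sweeps of rotations per sample. The closest result in spirit is that of van der Veen (1996), who computes low-rank approximations in the spectral norm by finitely many hyperbolic rotations, for a tolerance given in advance. These three methods store $d\times d$ factors. The first sweep of GFD is the classical Givens update of a QR factorization (Gentleman, 1973), and its shrinking step is the weighted Misra–Gries rule. What is new is their combination, in which the first supplies orthogonal columns to the second.

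## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We set $\bar g_t=\sum_{i\le t}g_i$ and $\rho_{1:t}=\sum_{i\le t}\rho_i$, and assume $2\le\tau\le d$. Negative powers of singular matrices are taken on their range.

Arithmetic is exact and has unit cost. We call an algorithm *finite* if it is deterministic and each round uses a bounded number of additions, subtractions, multiplications, divisions, square roots and comparisons, with rational constants. The bound may not depend on the values of the input.

In round $t$ the learner plays $x_t\in\mathbb R^d$ and receives $g_t\in\partial f_t(x_t)$. Its regret against $x$ is $R_T(x)=\sum_{t\le T}(f_t(x_t)-f_t(x))$. Our regret upper bounds use the following assumption. The sketching results do not need it.

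**Assumption 1.** The losses are convex, and a number $\epsilon>0$ is known with $\|g_t\|\le\epsilon$ for all $t$. For matrix-valued gradients the bound is on the spectral norm.

**Frequent Directions.** A sketch is a sequence of matrices $C_t=B_tB_t^\top$ with $C_0=0$. FD diagonalizes $C_{t-1}+g_tg_t^\top$ and subtracts the $\tau$-th eigenvalue $\rho_t$ from the first $\tau$ eigenvalues. We call a sketch *valid* if every round satisfies

$$C_t=C_{t-1}+g_tg_t^\top-\Delta_t,\qquad 0\preceq\Delta_t\preceq\rho_tI,\qquad\operatorname{tr}\Delta_t\ge\tau\rho_t. \tag{1}$$

The standard analysis of FD uses only (1) (Ghashami et al., 2016a; Desai et al., 2016). We record its conclusion, and repeat the proof in Section 6.3.

**Lemma 1.** *A valid sketch satisfies the FD guarantee*

$$0\preceq G_t-C_t\preceq\rho_{1:t}I,\qquad\rho_{1:t}\le\min_{0\le k<\tau}\frac{\sum_{i>k}\lambda_i(G_t)}{\tau-k}. \tag{2}$$

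*Moreover, for $\tilde G_t=C_t+\rho_{1:t}I$, the difference $\tilde G_t-G_t$ is nondecreasing in $t$ and lies between $0$ and $\rho_{1:t}I$, and $\|\tilde G_t\|_2\le\operatorname{tr}G_t$.*

With damping $\epsilon\ge0$, FTSL plays

$$x_{t+1}=-\eta(\tilde G_t+\epsilon^2I)^{-1/2}\bar g_t. \tag{3}$$

Yang et al. (2026) state it with $\epsilon=0$.

## 4 Eigenvalue-Free Methods for Vector-Valued Decisions

We first explain why warm-started QR steps fail. We then present GFD and the optimizer built on it.

### 4.1 Limitations of Warm-Started QR Steps

QR-FD stores $U=[u_1,\dots,u_\tau]$ with orthonormal columns and weights $\lambda_1\ge\dots\ge\lambda_\tau=0$. Its sketch is $C_t=U\operatorname{diag}(\lambda)U^\top$. The initial weights are zero and the initial basis is arbitrary.

**Algorithm 1: One round of QR-FD with $q$ steps**

1. Let $M=C_{t-1}+g_tg_t^\top$.
2. Repeat $q$ times: $U\leftarrow\mathrm{QR}(MU)$.
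3. Set $\lambda_i=u_i^\top Mu_i$. Sort the pairs $(u_i,\lambda_i)$ by decreasing weight, keeping the order of ties.
4. Set $\rho_t=\lambda_\tau$ and subtract $\rho_t$ from every weight.

Here $\mathrm{QR}$ returns the orthonormal factor, normalized so that the triangular factor has a nonnegative diagonal. A rank-deficient input is completed by any fixed rule.

For $q=1$ this is the scheme of Yang et al. (2026, Section 7.2) with an exact QR factorization. Their row normalization only rescales the nonzero columns of $MU$ by positive numbers, which does not change the orthonormal factor. The sorting step never moves a column in our examples.

**Theorem 1.** *Let $\tau\ge3$, $q\ge1$ and $T\ge4q+2$. For every initial basis there are $g_1,\dots,g_T$ in a two-dimensional subspace on which QR-FD reports $\rho_{1:T}=0$ and*

$$\lambda_1(G_T-C_T)\ge\tfrac19\operatorname{tr}G_T.$$

**Remark 1.** The constant depends on neither $q$ nor $\tau$, and every valid sketch has zero error on this stream. Step 3 erases the off-diagonal entries of $U^\top MU$. The QR steps shrink such an entry substantially only when the two eigenvalues involved have a relative gap well above $1/q$, and the stream keeps the gap at that scale.

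The erased entries can also make the preconditioner decrease in some direction. For the primal-dual update this has a severe consequence.

**Theorem 2.** *Let $\tau\ge4$, $q\ge1$ and $\epsilon\ge0$. There is $c_q>0$ such that the following holds for every initial basis and all sufficiently large $T$. There are linear losses $f_t(x)=\langle g_t,x\rangle$, with $\|g_t\|\le1$ and all $g_t$ in a three-dimensional subspace, on which (3) run with QR-FD has $\rho_{1:T}=0$ and*

$$R_T(x)\ge c_q\,\eta\,T^{3/2}\qquad\text{for all }x\in\mathbb R^d\text{ and }\eta>0.$$

**Remark 2.** On this stream $\operatorname{tr}G_T^{1/2}+\sqrt{\rho_{1:T}}\le\sqrt{3T}$, so the regret exceeds the bound for exact FD by a factor of order $T$. Both theorems concern worst-case streams and do not contradict the experiments of Yang et al. (2026).

### 4.2 Our Sketching Method

Condition (1) holds whenever we reduce the squared norms of $\tau$ mutually orthogonal columns of the factor by the same amount. If the factor has only $\tau$ columns, making them orthogonal while preserving $BB^\top$ is the same as computing an SVD.

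Suppose instead that the factor consists of a *table* of $\tau-1$ orthogonal columns and a *buffer* of $\tau-1$ further columns. The buffer and a new gradient form $\tau$ columns, while orthogonality to the table imposes only $\tau-1$ linear constraints. Some rotation of these $\tau$ columns therefore produces one that is orthogonal to the table. The couplings with the table, of the kind that QR-FD erases, remain in the buffer.

GFD keeps this linear system triangular. It stores triples $(u_j,w_j,a_j)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ for $1\le j<\tau$ such that

$$u_1,\dots,u_{\tau-1}\text{ are orthonormal},\qquad w_j\ge0,\qquad a_j\perp u_1,\dots,u_{j-1}. \tag{4}$$

The columns of $B_t$ are the vectors $\sqrt{w_j}\,u_j$ and $a_j$, so that

$$C_t=\sum_{j<\tau}\big(w_ju_ju_j^\top+a_ja_j^\top\big).$$

Initially $u_j=e_j$, $w_j=0$ and $a_j=0$.

The basic operation is $\mathrm{Rotate}(a,v;u)$. It computes $\alpha=\langle a,u\rangle$ and $\beta=\langle v,u\rangle$. If $\beta=0$ it does nothing, and otherwise it sets

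$$(a,v)\leftarrow\left(\frac{\alpha a+\beta v}{\sqrt{\alpha^2+\beta^2}},\ \frac{\alpha v-\beta a}{\sqrt{\alpha^2+\beta^2}}\right).$$

**Algorithm 2: One round of Givens Frequent Directions (GFD)**

1. Set $v=g_t$. For $j=1,\dots,\tau-1$, call $\mathrm{Rotate}(a_j,v;u_j)$.
2. Set $w_\tau=\|v\|^2$ and $\rho_t=\min_{j\le\tau}w_j$. Subtract $\rho_t$ from $w_1,\dots,w_\tau$.
3. If $w_\tau=0$, end the round. Otherwise let $i$ be the first index with $w_i=0$.
4. Set $z=a_i$. For $j=i+1,\dots,\tau-1$, call $\mathrm{Rotate}(a_j,z;u_j)$.
5. Delete triple $i$ and append $(v/\|v\|,\,w_\tau,\,z)$ to the list.

**Theorem 3.** *On every stream, GFD satisfies*

$$C_t=C_{t-1}+g_tg_t^\top-\rho_t\Pi_t$$

*for an orthogonal projection $\Pi_t$ of rank $\tau$. It is therefore valid and satisfies (2). It keeps $2\tau-2$ vectors between rounds, and each round uses at most $2\tau-3$ rotations and $O(\tau d)$ operations.*

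**Remark 3.** Exact FD satisfies the same recursion, so any analysis that uses only this recursion applies to GFD unchanged.

**Remark 4.** GFD uses only inner products and linear combinations, so it can run in any orthonormal coordinates. A batch of $\tau$ gradients can thus be processed with one thin QR factorization of the $3\tau-2$ vectors involved, $O(\tau^3)$ work on their coordinates, and one matrix product.

GFD keeps more columns than FD. Some excess is unavoidable, and one column is enough if more time is allowed.

**Theorem 4.** *Let $\tau\ge3$.*

1. *No finite algorithm outputs, on every stream, a matrix $C_T$ of rank at most $\tau-1$ that satisfies (2).*
2. *There is a finite algorithm that maintains a valid sketch of rank at most $\tau$ with $O(\tau^2d+\tau^3\log\tau)$ operations per round.*

**Remark 5.** The first part rules out every finite replacement of the SVD that keeps the rank of FD, including any variant of QR-FD with shifts or pivoting. The algorithm in the second part, unlike GFD, does estimate an eigenvalue, with a fixed number of matrix squarings.

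### 4.3 Application to Online Optimization

The update (3) still contains an inverse square root, and Theorem 2 shows the risk of a replacement that loses monotonicity. We use a sum of resolvents, which is a standard way to approximate matrix roots (Hale et al., 2008):

$$\phi(H)=\sum_{k=0}^{J}\sigma_k(H+\sigma_k^2I)^{-1},\qquad\sigma_k=2^k\epsilon. \tag{5}$$

G-FTSL runs GFD, takes $J=\lceil\log_4T\rceil$, starts at $x_1=0$, and plays

$$x_{t+1}=-\eta\,\phi(H_t)\,\bar g_t,\qquad H_t=\tilde G_{s(t)}+\sum_{s(t)<i\le t}g_ig_i^\top, \tag{6}$$

where $s(t)=\tau\max\{0,\lfloor t/\tau\rfloor-1\}$. Thus $H_t$ consists of a slightly old sketch and the exact recent gradients. The lag leaves time to prepare the factorizations needed for (5).

**Theorem 5.** *Under Assumption 1, for all $x\in\mathbb R^d$ and $\eta>0$, G-FTSL ensures*

$$R_T(x)\le\frac{1}{\sqrt2\,\eta}\,x^\top\big(G_T+(\rho_{1:T}+\epsilon^2)I\big)^{1/2}x+3\eta\operatorname{tr}G_T^{1/2}.$$

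*It is finite, and both its memory and its worst-case time per round are $O(\tau d+\tau^2\log T)$.*

**Remark 6.** For $\|x\|\le D=\eta$ the bound is $O(D(\operatorname{tr}G_T^{1/2}+\sqrt{\rho_{1:T}}+\epsilon))$. The bound of Yang et al. (2026) has no term in $\epsilon$. However, its hidden constant involves $\max_t(1+\|g_t\|^2/\rho_{1:t-1})^{1/2}$, which is infinite because $\rho_{1:t-1}=0$ at the first nonzero gradient. We therefore keep the damping of Duchi et al. (2011).

**Remark 7.** FTFSL takes $O(\tau d)$ amortized time when $\tau\le\sqrt d$. G-FTSL takes $O(\tau d)$ time in every round when $\tau\le d/\log T$. This speedup comes from (5) and the lag, and it could also be combined with an SVD-based sketch. GFD is what removes the last eigenvalue problem.

## 5 Eigenvalue-Free Methods for Matrix-Valued Decisions

Now let the decisions and the gradients $G_t^X$ lie in $\mathbb R^{m\times n}$, with $\tau\le m\le n$. Write $L_t=\sum_{i\le t}G_i^X(G_i^X)^\top$ and $\bar G_t^X=\sum_{i\le t}G_i^X$. Each round supplies $n$ columns at once, so we organize the work into matrix products. Fix $\omega\in(2,3]$ such that $s\times s$ matrices can be multiplied in $O(s^\omega)$ operations.

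### 5.1 Our Block Variant

The dimension count behind GFD can be applied recursively. Given $2s-1$ columns, the following procedure rotates them and marks $s$ that are mutually orthogonal. Marked columns may be zero.

**Algorithm 3: $\mathrm{Split}(A,s)$, where $A$ has $2s-1$ columns**

1. If $s=1$, mark the only column and return. Otherwise set $s_1=\lfloor s/2\rfloor$ and $s_2=s-s_1$.
2. Apply $\mathrm{Split}(\cdot,s_1)$ to the first $2s_1-1$ columns. Let $Y$ hold the $s_1$ marked columns and $A'$ all other columns.
3. Compute a full QR factorization $A'^\top Y=QR$ and replace $A'$ by $A'Q$.
4. Apply $\mathrm{Split}(\cdot,s_2)$ to the last $2s_2-1$ columns of $A'$.

Block GFD appends incoming vectors to its factor $B$. When $B$ has $4\tau-1$ columns, it calls $\mathrm{Split}(B,2\tau)$ and lets $\rho$ be the $\tau$-th largest squared norm among the marked columns. It then rescales each marked column from squared norm $w$ to $\max\{w-\rho,0\}$ and deletes the zero columns.

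**Theorem 6.** *On every stream in $\mathbb R^m$, block GFD is valid. It is finite, stores at most $4\tau-1$ columns, and uses $O(\tau^{\omega-2}m)$ amortized operations per vector.*

### 5.2 Application to Online Optimization

G-ASGO passes the columns of each gradient to block GFD. Let $B_t$ be the factor after round $t$, and let $\rho^L_{1:t}$ be the sum of all values of $\rho$ so far. With $J=\lceil\log_4(mT)\rceil$ in (5) and $X_1=0$, it plays

$$X_{t+1}=-\eta\,\phi\big(B_tB_t^\top+\rho^L_{1:t}I\big)\,\bar G_t^X.$$

**Theorem 7.** *Under Assumption 1, for all $X\in\mathbb R^{m\times n}$ and $\eta>0$, G-ASGO ensures*

$$R_T(X)\le\frac1{\sqrt2\,\eta}\Big\langle X,\big(L_T+(\rho^L_{1:T}+\epsilon^2)I\big)^{1/2}X\Big\rangle+3\eta\operatorname{tr}L_T^{1/2}.$$

*It is finite and takes $O(\tau^{\omega-2}mn+\tau^\omega\log(mT))$ operations per round. Besides the decision, the gradient and the gradient sum, it uses $O(\tau m)$ memory.*

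**Remark 8.** For $\|X\|_F\le D_F=\eta$, this gives the bound of primal-dual S-ASGO up to an additive $O(D_F\epsilon)$.

## 6 Analysis

We prove the theorems in the order stated. We use three standard facts about positive definite matrices (Bhatia, 1997). The square root preserves the order $\preceq$ and inversion reverses it. The map $H\mapsto\operatorname{tr}H^{1/2}$ is concave. The derivative of a smooth matrix function at a diagonal matrix acts entrywise, by divided differences.

### 6.1 Proof of Theorem 1

The first lemma reduces QR-FD to the span of the data.

**Lemma 2.** *Suppose that exactly $k<\tau$ weights are positive, and let $E=\operatorname{span}(u_1,\dots,u_k)$.*

*(a) If $g_t\in E$, then $\rho_t=0$. Before sorting, the first $k$ new columns are the Gram–Schmidt orthonormalization of $M^qu_1,\dots,M^qu_k$. They span $E$, and they are the only columns with positive weights.*

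*(b) If $g_t=cu_i$ with $c\ne0$ and $i\le\min\{k+1,\tau-1\}$, then $\rho_t=0$. Before sorting, the first $\max\{i,k\}$ columns are unchanged, $\lambda_i$ increases by $c^2$, and the other weights are unchanged.*

*Proof.* In (a), $M$ is positive definite on $E$ and zero on $E^\perp$. The first $k$ columns of $MU$ thus form a basis of $E$, and the others vanish. Each QR step orthonormalizes the first $k$ columns and places the rest in $E^\perp$. Products of upper triangular matrices with positive diagonals have the same form, so $q$ steps amount to orthonormalizing after applying $M^q$. In (b), $M$ is diagonal in the basis $U$, and the same argument applies to the first $\max\{i,k\}$ columns. ∎

Since QR-FD is deterministic, we may describe a fixed stream in terms of its current state. Feed $u_1$, and then the current $u_2$. The sketch now equals the true covariance, which is the identity on a plane $E$. Choose orthonormal coordinates on $E$ such that $u_1=e(-15^\circ)$, where $e(\theta)=(\cos\theta,\sin\theta)$. Let $s=3^{1/q}-1$.

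Suppose that the sketch is $\lambda I$ on $E$ and that $u_1=e(-15^\circ)$. Feed the pair

$$\sqrt{s\lambda}\;e(45^\circ),\qquad\sqrt{s\lambda/2}\;e(105^\circ).$$

For the first vector, $M^q$ stretches $e(45^\circ)$ by a factor $(1+s)^q=3$ relative to its orthogonal complement in $E$. As $\tan60^\circ=3\tan30^\circ$, the angle between $u_1$ and $e(45^\circ)$ falls from $60^\circ$ to $30^\circ$. Hence $u_1=e(15^\circ)$ and $u_2=\pm e(105^\circ)$, with weights $\lambda(1+3s/4)$ and $\lambda(1+s/4)$.

By Lemma 2(b), the second vector leaves the basis unchanged and makes the sketch $\lambda'I$, where $\lambda'=\lambda(1+3s/4)$. Up to scale and the sign of $u_2$, this is the mirror image of the initial state. We may therefore repeat the construction, reversing all angles each time.

In the direction $e(90^\circ)$, each pair increases the sketch by $3s\lambda/4$. It increases the true covariance by

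$$s\lambda\Big(\tfrac12+\tfrac12\cos^215^\circ\Big)=s\lambda\Big(\tfrac34+\tfrac{\sqrt3}8\Big).$$

The difference is $\frac{\sqrt3}{6}(\lambda'-\lambda)$. The two traces increase by the same amount.

Feed $2q$ pairs and then zeros. Since $1+3s/4\ge(1+s)^{3/4}$, the final weight satisfies $\lambda\ge3^{3/2}>5$. Using $\operatorname{tr}G_T=2\lambda$, we obtain

$$\lambda_1(G_T-C_T)\ge\frac{\sqrt3}6(\lambda-1)\ge\frac{\sqrt3}{15}\operatorname{tr}G_T\ge\frac19\operatorname{tr}G_T.\qquad∎$$

### 6.2 Proof of Theorem 2

By Lemma 2(a), we can work in $\mathbb R^3$ with three positive weights. We begin with the effect of a small gradient.

**Lemma 3.** *Let $U=I$ and $\lambda_1>\lambda_2>\lambda_3>0$. Let $C(h)$ be the sketch after the gradient $\sqrt h\,z$. Then $C'(0)_{ij}=\kappa_{ij}z_iz_j$, where $\kappa_{ii}=1$ and $\kappa_{ij}=\kappa_{ji}=1-(\lambda_j/\lambda_i)^q$ for $i<j$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda)$ and write $(\Lambda+hzz^\top)^q=Q(h)R(h)$. Then $Q(0)=I$ and $R(0)=\Lambda^q$. The matrix $\Omega=Q'(0)$ is skew-symmetric, and $R'(0)$ is upper triangular. Differentiating entry $(j,i)$ for $j>i$ gives

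$$\Omega_{ji}\lambda_i^q=z_iz_j\,\frac{\lambda_i^q-\lambda_j^q}{\lambda_i-\lambda_j}.$$

The $i$-th new weight is $\lambda_i+hz_i^2+O(h^2)$, because $\Lambda\Omega-\Omega\Lambda$ has zero diagonal. Therefore

$$C'(0)=\operatorname{diag}(z_1^2,z_2^2,z_3^2)+\Omega\Lambda-\Lambda\Omega.$$

Its $(j,i)$ entry is $\Omega_{ji}(\lambda_i-\lambda_j)=\kappa_{ij}z_iz_j$. ∎

**Loss of monotonicity.** Let $z$ and $y$ be the unit vectors along $(1,1,1)$ and $(9,-1,-1)$. For a state $\xi=(U,\lambda)$, define

$$p(\xi)=y^\top U\operatorname{diag}(\lambda)^{-1/2}U^\top y.$$

Consider $\xi^0=(I,(9,1,\nu))$ with $0<\nu<1$. Set $r_i=\sqrt{\lambda_i}$ and $v_i=y_iz_i/r_i$. The divided differences of $x^{-1/2}$ are $-1/(r_ir_j(r_i+r_j))$. By Lemma 3, the derivative of $p$ under the gradient $\sqrt h\,z$ is

$$-\sum_{i,j}\frac{\kappa_{ij}v_iv_j}{r_i+r_j}.$$

As $\nu\to1$, the vector $v$ tends to a multiple of $(3,-1,-1)$, $\kappa_{23}$ tends to $0$, and $\kappa_{13}$ tends to $\kappa_{12}=1-9^{-q}$. The derivative therefore tends to a positive multiple of

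$$3(1-9^{-q})-\tfrac52\ge\tfrac16.$$

Fix $\nu$, depending only on $q$, for which the derivative is positive.

Let $F(\xi,W)$ be the new state when $W$ takes the place of $g_tg_t^\top$. This map is smooth near $(\xi^0,0)$, and $F(\xi,0)=\xi$. By Taylor's theorem, there are a ball $\mathcal N$ around $\xi^0$ and constants $c,\gamma>0$, all depending only on $q$, with the following properties for $\xi\in\mathcal N$, $\|g\|\le1$ and large $N$:

- The step $\xi\mapsto F(\xi,gg^\top/N)$ changes both $\xi$ and $p(\xi)$ by at most $c\|g\|^2/N$.
- For $g=\pm z$, it increases $p(\xi)$ by at least $\gamma/N$.

Choose $\alpha,\beta\in(0,1)$ such that $c(\alpha+2\beta^2)$ is less than the radius of $\mathcal N$ and $6c\beta^2\le\gamma\alpha$.

**The stream.** Let $N$ be the largest even integer with $14N\le T$. The stream has four phases, followed by zeros.

1. With alternating signs, feed $9N$ copies of $u_1$, then $N$ copies of the current $u_2$, then $N$ copies of $\sqrt\nu$ times the current $u_3$. By Lemma 2(b) the weights become $N(9,1,\nu)$. Take these three columns as coordinate axes.
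2. Feed $N$ copies of $\beta y$.
3. Feed $\lfloor\alpha N/2\rfloor$ pairs $(z,-z)$.
4. Feed $N$ copies of $-\beta y$.

Lemma 2 gives $\rho_{1:T}=0$. Since $\bar g_T=0$, we have $R_T(x)=\sum_t\langle g_t,x_t\rangle$ for every $x$.

Multiplying $M$ by a positive scalar multiplies the new weights by that scalar and leaves the new basis unchanged. After Phase 1, the normalized state $\xi_t=(U,\lambda/N)$ thus starts at $\xi^0$ and obeys $\xi_t=F(\xi_{t-1},g_tg_t^\top/N)$. By the choice of $\alpha$ and $\beta$, it stays in $\mathcal N$. With $p_0=p(\xi^0)$,

$$p(\xi_t)\le p_0+c\beta^2\ \text{ throughout Phase 2},\qquad p(\xi_t)\ge p_0+\gamma\alpha-2c\beta^2-O(1/N)\ \text{ throughout Phase 4}. \tag{7}$$

**The loss.** Let $P_t$ be the restriction of $(C_t+\epsilon^2I)^{-1/2}$ to $\mathbb R^3$. From the end of Phase 1 on,

$$y^\top P_ty=N^{-1/2}\big(p(\xi_t)+O(1/N)\big),\qquad\|P_{t+1}-P_t\|_2=O(N^{-3/2}).$$

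Consider a pair $(g,-g)$ in rounds $t+1$ and $t+2$. Its total loss is

$$\eta\,g^\top(P_{t+1}-P_t)\bar g_t+\eta\,g^\top P_{t+1}g.$$

In Phase 1 this is nonnegative, because $\bar g_t=0$ before each pair. In Phase 3 we have $\|\bar g_t\|\le N$, so the whole phase contributes at least $-O(\eta\sqrt N)$.

In Phase 2, the round that starts from $\bar g_t=i\beta y$ has loss $-\eta\beta^2i\,y^\top P_ty$, for $i=0,\dots,N-1$. In Phase 4, the round that starts from $\bar g_t=i\beta y$ has loss $+\eta\beta^2i\,y^\top P_ty$, for $i=N,\dots,1$. Pairing equal values of $i$, dropping the nonnegative term with $i=N$, and using (7), we get

$$R_T(x)\ge\eta\beta^2\,\frac{N(N-1)}{2\sqrt N}\Big(\frac{\gamma\alpha}2-O(1/N)\Big)-O(\eta\sqrt N).$$

This is at least $c_q\eta T^{3/2}$ for large $T$. ∎

### 6.3 Proof of Theorem 3

We first prove Lemma 1.

*Proof of Lemma 1.* Summing (1) gives $G_t-C_t=\sum_{i\le t}\Delta_i$. This matrix lies between $0$ and $\rho_{1:t}I$, and its trace is at least $\tau\rho_{1:t}$. It is also at most $G_t$, since $C_t\succeq0$. Computing its trace in an eigenbasis of $G_t$ gives

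$$\tau\rho_{1:t}\le k\rho_{1:t}+\sum_{i>k}\lambda_i(G_t),$$

which proves (2). Next, $\tilde G_t-G_t=\sum_{i\le t}(\rho_iI-\Delta_i)$, and each term lies between $0$ and $\rho_iI$. Finally, $\|\tilde G_t\|_2\le\operatorname{tr}C_t+\rho_{1:t}\le\operatorname{tr}G_t$. ∎

The operation $\mathrm{Rotate}(a,v;u)$ has three properties:

- It preserves $aa^\top+vv^\top$.
- Afterwards $v\perp u$.
- A vector that was orthogonal to both $a$ and $v$ remains orthogonal to both.

The invariant (4) holds initially. Assume that it holds at the start of round $t$.

**Step 1.** We claim that $v\perp u_1,\dots,u_j$ after the $j$-th rotation. Before that rotation, $v$ is orthogonal to $u_1,\dots,u_{j-1}$ by induction, and so is $a_j$ by (4). Both remain so, and $v$ becomes orthogonal to $u_j$. At the end of the step, (4) still holds, $v$ is orthogonal to every $u_j$, and

$$\sum_{j<\tau}\big(w_ju_ju_j^\top+a_ja_j^\top\big)+vv^\top=C_{t-1}+g_tg_t^\top. \tag{8}$$

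**Steps 2 and 3.** If $v=0$, then $\rho_t=0$ and the round ends. The claimed recursion holds with any $\Pi_t$.

Otherwise let $u_\tau=v/\|v\|$, so that $vv^\top=w_\tau u_\tau u_\tau^\top$ before the subtraction. The vectors $u_1,\dots,u_\tau$ are orthonormal. Step 2 keeps all weights nonnegative and subtracts $\rho_t\Pi_t$ from (8), where $\Pi_t=\sum_{j\le\tau}u_ju_j^\top$. If now $w_\tau=0$, the last term has vanished and the round is complete. If not, the minimum was attained at some $i<\tau$.

**Steps 4 and 5.** Let $S_j=\{u_l:l<j,\ l\ne i\}$. At the start of Step 4, $z=a_i$ is orthogonal to $S_{i+1}$. If $z\perp S_j$ before the rotation with index $j$, then $a_j\perp S_j$ as well, by (4). After the rotation we therefore have $a_j\perp S_j$ and $z\perp S_{j+1}$. At the end $z\perp S_\tau$. These relations are exactly (4) for the list produced by Step 5.

The rotations preserve $zz^\top+\sum_{j\ne i}a_ja_j^\top$, and the deleted term $w_iu_iu_i^\top$ is zero. The new list thus represents $C_{t-1}+g_tg_t^\top-\rho_t\Pi_t$.

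Hence (1) holds with $\Delta_t=\rho_t\Pi_t$. Step 1 uses $\tau-1$ rotations and Step 4 uses at most $\tau-2$. Each costs $O(d)$ operations. ∎

### 6.4 Proof of Theorem 4

**Rank $\tau-1$.** Feed the $\tau$ vectors $e_1+e_2+e_3,\ e_2+e_3,\ e_3,\dots,e_\tau$. The leading $3\times3$ block of $G_T$ has entries $\min\{i,j\}$ and characteristic polynomial

$$x^3-6x^2+5x-1.$$

Neither $1$ nor $-1$ is a root, so this cubic is irreducible over $\mathbb Q$. It changes sign on $(0,1/2)$. The other nonzero eigenvalues of $G_T$ equal $1$, so $\lambda_\tau(G_T)$ is a root of the cubic and has degree three over $\mathbb Q$.

On this rational input, all numbers computed by a finite algorithm lie in a real field $\mathbb F$ whose degree over $\mathbb Q$ is a power of two. Suppose that its output has rank at most $\tau-1$. Then the leading $\tau\times\tau$ block of $C_T$ has a nonzero null vector $v$ with entries in $\mathbb F$, which we pad with zeros. By (2) with $k=\tau-1$,

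$$v^\top G_Tv=v^\top(G_T-C_T)v\le\lambda_\tau(G_T)\|v\|^2.$$

The reverse inequality holds because $v$ lies in the range of $G_T$. Hence $\lambda_\tau(G_T)=v^\top G_Tv/\|v\|^2\in\mathbb F$. This is impossible, since three does not divide a power of two.

**Rank $\tau$.** Compute an orthonormal basis $Q$ of the column space of $[B_{t-1},g_t]$ by Gram–Schmidt, and let $M=Q^\top(C_{t-1}+g_tg_t^\top)Q\succ0$. If $M$ has order at most $\tau$, set $C_t=QMQ^\top$ and $\rho_t=0$.

Otherwise $M$ has order $\tau+1$. Let $p\ge2$ be the smallest power of two with $(\tau+1)^{1/p}\le1+1/\tau$, so that $p=O(\tau\log\tau)$. Define

$$\ell=(\operatorname{tr}M^{-p})^{-1/p}<\lambda_{\tau+1}(M).$$

The columns $y_i$ of $M^{-p/2}$ satisfy $\sum_i\|y_i\|^2=\operatorname{tr}M^{-p}$. By Hölder's inequality,

$$\sum_iy_i^\top My_i=\operatorname{tr}M^{1-p}\le(\tau+1)^{1/p}\,\ell\,\operatorname{tr}M^{-p}.$$

Some normalized column $y$ therefore has $y^\top My\le(1+1/\tau)\ell$.

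Let $M'=M-\ell I\succ0$ and $\mu=1/(y^\top M'^{-1}y)$. The Cauchy–Schwarz inequality gives both $\mu\le y^\top M'y\le\ell/\tau$ and $M'-\mu yy^\top\succeq0$. The latter matrix annihilates $M'^{-1}y$, so its rank is at most $\tau$. Set

$$C_t=Q(M'-\mu yy^\top)Q^\top,\qquad\rho_t=(1+1/\tau)\ell.$$

Then $\Delta_t=Q(\ell I+\mu yy^\top)Q^\top$ lies between $0$ and $\rho_tI$, and $\operatorname{tr}\Delta_t\ge(\tau+1)\ell=\tau\rho_t$. This is (1).

In both cases a pivoted Cholesky factorization yields $B_t$. Computing $\ell$ and $y$ takes one inversion, $O(\log\tau)$ matrix products and $O(\log\tau)$ square roots. All other work costs $O(\tau^2d)$. ∎

### 6.5 Proof of Theorem 5

We need two lemmas. The second is stated for matrices, so that it also serves Theorem 7.

**Lemma 4.** *For $0\le x\le\sigma_J^2$,*

$$2^{-1/2}(x+\epsilon^2)^{-1/2}\le\phi(x)\le3(x+\epsilon^2)^{-1/2}.$$

*Proof.* Let $y=x+\epsilon^2$ and $s_k=\sigma_k/\sqrt y$. Since $x+\sigma_k^2\ge\max\{y,\sigma_k^2\}$, we have $\sqrt y\,\phi(x)\le\sum_k\min\{s_k,1/s_k\}$. Extend this sum to all integers $k$, and let $s$ be the value of $s_k$ in $(1/2,1]$. The sum becomes $2s+1/s\le3$.

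If $x\le\epsilon^2$, the term with $k=0$ gives the lower bound. Otherwise $\sigma_k\le\sqrt x\le\sigma_{k+1}$ for some $k<J$. Each of these two terms is at least $\frac25x^{-1/2}$, and $\frac45>2^{-1/2}$. ∎

**Lemma 5.** *Under Assumption 1, let $H_0\preceq\dots\preceq H_T$ satisfy $H_t\succeq L_t$, $H_T\preceq L_T+\rho I$ and $\|H_T\|_2\le\sigma_J^2$. Then the decisions $X_{t+1}=-\eta\phi(H_t)\bar G_t^X$ satisfy*

$$R_T(X)\le\frac1{\sqrt2\,\eta}\big\langle X,(L_T+(\rho+\epsilon^2)I)^{1/2}X\big\rangle+3\eta\operatorname{tr}L_T^{1/2}.$$

*This holds for matrices of any shape, including single columns.*

*Proof.* We follow the primal-dual argument of Duchi et al. (2011). Let $P_t=\phi(H_t)$ and $\Phi_t=\frac\eta2\langle\bar G_t^X,P_t\bar G_t^X\rangle$. Every resolvent in (5) reverses the order, so $P_t\preceq P_{t-1}$. It follows that

$$\Phi_t\le\Phi_{t-1}-\langle G_t^X,X_t\rangle+\frac\eta2\langle G_t^X,P_{t-1}G_t^X\rangle.$$

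Sum over $t$. Convexity and the inequality $-\langle\bar G_T^X,X\rangle-\Phi_T\le\frac1{2\eta}\langle X,P_T^{-1}X\rangle$ give

$$R_T(X)\le\frac1{2\eta}\langle X,P_T^{-1}X\rangle+\frac\eta2\sum_t\langle G_t^X,P_{t-1}G_t^X\rangle. \tag{9}$$

By Lemma 4,

$$P_T^{-1}\preceq\sqrt2\,\big(L_T+(\rho+\epsilon^2)I\big)^{1/2},\qquad P_{t-1}\preceq3\,(H_{t-1}+\epsilon^2I)^{-1/2}.$$

Assumption 1 gives $H_{t-1}+\epsilon^2I\succeq L_t$. For $\delta>0$, concavity of the trace of the square root then yields

$$\begin{aligned}\big\langle G_t^X,(H_{t-1}+(\epsilon^2+\delta)I)^{-1/2}G_t^X\big\rangle&\le\operatorname{tr}\big((L_t+\delta I)^{-1/2}(L_t-L_{t-1})\big)\\&\le2\operatorname{tr}(L_t+\delta I)^{1/2}-2\operatorname{tr}(L_{t-1}+\delta I)^{1/2}.\end{aligned}$$

Summing and letting $\delta\to0$ bounds the sum in (9) by $6\operatorname{tr}L_T^{1/2}$. ∎

**Regret.** The matrix in (6) equals $G_t+(\tilde G_{s(t)}-G_{s(t)})$. By Theorem 3 and Lemma 1, it is nondecreasing and satisfies

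$$G_t\preceq H_t\preceq\tilde G_t\preceq G_t+\rho_{1:t}I.$$

Also $\|H_T\|_2\le T\epsilon^2\le\sigma_J^2$. Lemma 5 gives the regret bound.

**Complexity.** Write $H_t=ZZ^\top+\rho_{1:s}I$, where $s=s(t)$ and $Z=[B_s,g_{s+1},\dots,g_t]$ has fewer than $4\tau$ columns. With $\mu_k=\rho_{1:s}+\sigma_k^2$, the Woodbury identity gives

$$\phi(H_t)=\Big(\sum_k\frac{\sigma_k}{\mu_k}\Big)I-Z\Big(\sum_k\frac{\sigma_k}{\mu_k}(Z^\top Z+\mu_kI)^{-1}\Big)Z^\top. \tag{10}$$

We store $Z$ and the Cholesky factors of the $J+1$ matrices $Z^\top Z+\mu_kI$. Applying (10) to a vector takes two products with $Z$ or $Z^\top$ and $2(J+1)$ triangular solves. Appending a column to $Z$ takes one such product and $J+1$ triangular solves. Both operations cost $O(\tau d+\tau^2(J+1))$.

For $s=0$ we have $B_0=0$, and nothing needs preparing. For a positive multiple $s$ of $\tau$, the data for $s$ are first used in round $s+\tau$. We copy $B_s$ in round $s$. In each of the next $\tau$ rounds, we append the current gradient and at most two columns of $B_s$ to a second structure. The order of the columns does not affect (10). At most two structures are kept at a time, which proves the bounds on time and memory. ∎

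### 6.6 Proof of Theorem 6

We show by induction on $s$ that $\mathrm{Split}$ multiplies $A$ on the right by an orthogonal matrix and marks $s$ mutually orthogonal columns. The case $s=1$ is immediate.

In Step 3, $A'$ has $s_1+2s_2-1$ columns and $(A'Q)^\top Y=R$. Only the first $s_1$ rows of $R$ can be nonzero, so the last $2s_2-1$ columns of $A'Q$ are orthogonal to $Y$. The $s_2$ columns marked in Step 4 are linear combinations of these. They are thus orthogonal to $Y$, and by induction to each other. This completes the induction, and shows that $\mathrm{Split}$ preserves $AA^\top$.

Write the nonzero marked columns as $\sqrt{w_j}\,u_j$ with $u_j$ orthonormal. Rescaling removes the matrix

$$\Delta=\sum_j\min\{w_j,\rho\}\,u_ju_j^\top.$$

It lies between $0$ and $\rho I$. At least $\tau$ marked columns have squared norm at least $\rho$, so $\operatorname{tr}\Delta\ge\tau\rho$. Hence (1) holds, with $\Delta_t=0$ and $\rho_t=0$ between compressions. Each compression deletes at least $\tau+1$ columns.

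A full QR factorization of an $O(s)\times O(s)$ matrix takes $O(s^\omega)$ operations by the recursive Householder method (Demmel et al., 2007, Section 4.1). Since $s\le2m$, Step 3 costs $O(s^{\omega-1}m)$. The cost $W(s)$ of $\mathrm{Split}$ therefore satisfies

$$W(s)\le W(\lfloor s/2\rfloor)+W(\lceil s/2\rceil)+O(s^{\omega-1}m).$$

As $\omega>2$, this gives $W(2\tau)=O(\tau^{\omega-1}m)$. The cost is paid at most once per $\tau+1$ vectors. ∎

### 6.7 Proof of Theorem 7

Let $H_t=B_tB_t^\top+\rho^L_{1:t}I$. Apply Theorem 6 and Lemma 1 to the stream of columns. The sequence $H_t$ is nondecreasing, $L_t\preceq H_t\preceq L_t+\rho^L_{1:t}I$, and

$$\|H_T\|_2\le\operatorname{tr}L_T\le mT\epsilon^2\le\sigma_J^2.$$

Lemma 5 gives the regret bound.

Each round has $O(n/\tau)$ compressions, which cost $O(\tau^{\omega-2}mn)$ in total. We then use (10) with $Z=B_t$ and $\mu_k=\rho^L_{1:t}+\sigma_k^2$. Forming $Z^\top Z$ costs $O(\tau^{\omega-1}m)$. Each of the $J+1$ positive definite inverses costs $O(\tau^\omega)$ by recursive block elimination, and we accumulate them one at a time. Applying (10) to $\bar G_t^X$ in blocks of $\tau$ columns takes $O(\tau^{\omega-2}mn)$ operations and $O(\tau m)$ working memory. ∎

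## 7 Conclusion and Future Work

Replacing the SVD in FD by warm-started QR steps loses both the covariance guarantee and the regret guarantee of FTSL, for any fixed number of steps. The SVD is nevertheless unnecessary. Two sweeps of plane rotations attain the FD guarantee exactly, with the memory that fast FD already uses, and they lead to eigenvalue-free optimizers for vectors and matrices.

Two questions remain. First, our results assume exact arithmetic, and we report no experiments. A floating-point analysis would need to control the loss of orthogonality when the vector $v$ in Algorithm 2 is very small. Second, Theorem 4 reaches the smallest possible rank at a higher cost than GFD. We do not know whether a finite algorithm can keep rank $\tau$ and run in $O(\tau d)$ time per round.
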